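\documentclass[aip,preprint]{revtex4-1}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Recovery of Smooth Chaotic Dynamics from Low-Pass Filtered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Trajectories are often low-pass filtered before equations are fitted to them, and the original equations are thought to be lost with the high frequencies. We determine what is lost. Consider stationary ergodic signals given by H\"older observables of \(C^2\) flows on compact manifolds, and any integrable filter kernel of unit mass. We prove that two such signals with the same filtered statistics can be coupled so that their difference has zero entropy. The cutoff may be arbitrarily low, and no mixing rate or separation of time scales is assumed. The reason is that every such scalar signal of positive entropy has positive power at almost every frequency. Consequently, within a translation-invariant library containing the constants, an autonomous equation observed along a bounded solution of completely positive entropy is identifiable from filtered data exactly when it is identifiable from raw data. If the filter and bounds on the coefficients and the state are known, it can then be estimated consistently from one filtered trajectory in independent ergodic Gaussian noise of unknown covariance. This applies to the classical Lorenz system. No rate of convergence is claimed.
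\end{abstract}

\maketitle

\begin{quotation}
A low-pass filter can remove a fast oscillation without leaving a trace, so different systems can produce identical filtered data. We show that, for stationary signals from smooth finite-dimensional systems, only motion of zero entropy can be removed in this way. The chaotic part of the signal can be reconstructed in principle from any band of low frequencies, however narrow. For instance, the filtered record of a typical trajectory on the Lorenz attractor singles out the Lorenz equations among all autonomous polynomial equations in three variables.
\end{quotation}

\section{Introduction}

Equation discovery fits a vector field to a measured trajectory \cite{brunton}. The trajectory has usually been denoised first, most often by a low-pass filter. The model that comes out then need not be the one that produced the data.

Kiran \cite{kiran} recently asked how the two are related. For periodically forced systems with a small parameter, the answer given there is that regression on moving averages returns the averaged equations, to a fixed order of accuracy. Normal forms also appear in sparse regression for oscillator networks \cite{nijholt}, and reduced Hamiltonians appear in weak-form regression \cite{messenger}. D\"onmez and Rink \cite{donmez} aim at the normal form from the outset, because small bounded errors conceal the remaining terms.

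These works concern finite precision near an integrable limit. They leave open which information a filter actually destroys. When do two systems have the same filtered data? Can the original equations be recovered after all frequencies above some cutoff have been set to zero?

We answer these questions for stationary ergodic signals generated by \(C^2\) flows on compact manifolds and read through H\"older observables. Whatever the cutoff, two signals with the same filtered statistics differ by a signal of zero entropy (Theorem 2). Under a rank condition on a translation-invariant library, the filtered statistics therefore determine an autonomous equation exactly, and a quasi-periodically forced equation up to a time-dependent translation (Theorem 3). In the autonomous case, with a known filter and a priori bounds, one trajectory in Gaussian noise suffices for consistent recovery (Theorem 4). All of this rests on a rigorous form of the rule that chaos has a broadband spectrum (Theorem 1).

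Earlier work on filtered chaos focused on dynamical invariants. Recursive filters can raise the dimension of an attractor \cite{badii}, while the entropy appeared unchanged in experiments \cite{mitschke}. Generic nonrecursive filters of finite order preserve delay embeddings \cite{broomhead}. These studies concern filters that do not vanish on any band. For unfiltered data, the role of chaos in identifiability is studied in \cite{tran,shumaylov}.

Two lines of work are closest to Theorem 1. If correlations decay exponentially, the power spectrum is analytic and has no gaps. For classes of nonuniformly hyperbolic and intermittent maps, Gottwald and Melbourne \cite{melbourne,gottwald} obtain the stronger conclusion that it is typically bounded away from zero. In another direction, Borichev, Sodin and Weiss \cite{bsw}, following Szeg\H{o} and Helson, show that a finitely valued stationary sequence with a spectral gap is periodic. Neither line covers what we need. Comparing two systems leads to an unknown invariant measure on their product, with no known mixing properties, and to a signal with a continuum of values. Theorem 1 holds for every ergodic measure and every H\"older observable. Its dynamical input is the description of the Pinsker algebra by Ledrappier and Young \cite{ly1}.

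\section{Problem Setup}

We consider stationary signals
\begin{equation}\label{signal}
    x(t)=h(S^t p)\in\R^N,\qquad t\in\R,
\end{equation}
where \(S^t\) is a flow, \(h\) is an observable, and the initial point \(p\) is drawn from an ergodic invariant measure \(\mu\). The filtered signal is
\begin{equation}
    y(t)=(K*x)(t)=\int_\R K(s)\,x(t-s)\,ds .
\end{equation}
The transfer function is \(\hat K(\xi)=\int K(s)e^{-i\xi s}ds\). The case of most interest is that in which \(\hat K\) vanishes outside a short interval around zero, so that deconvolution is impossible.

The \emph{law} of a signal is the distribution of its whole path. By the ergodic theorem, almost every infinite record determines this law.

\subsection{Library-based Reconstruction}

Let \(\Phi=(\phi_1,\ldots,\phi_M)^T\) be a library of functions on \(\R^N\). A \emph{library model} is an equation
\begin{equation}\label{model}
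    \dot x=F(\theta,x)=\sum_{j=1}^M c_j(\theta)\,\phi_j(x),\qquad \dot\theta=\omega,\quad \theta\in\mathbb{T}^\ell,
\end{equation}
with \(c_j\in C^2(\mathbb{T}^\ell,\R^N)\). It is autonomous for \(\ell=0\) and periodically forced for \(\ell=1\). The reconstruction problem is to find \(F\) from the law of \(y\), or from one noisy record of \(y\).

\subsection{Entropy Theory}

We recall some standard notions \cite{rokhlin,glasner}. Let \(\mathcal A_x\) be the \(\sigma\)-algebra generated by all \(x(t)\), \(t\in\R\). The \emph{entropy} of \(x\) is the Kolmogorov--Sinai entropy of \(S^1\) restricted to \(\mathcal A_x\). The \emph{Pinsker algebra} \(\Pi\) is the largest invariant \(\sigma\)-algebra of zero entropy. It is the same for all maps \(S^a\) with \(a\neq0\). Thus \(x\) has zero entropy exactly when it is \(\Pi\)-measurable. All \(\sigma\)-algebras are understood modulo null sets.

We split a signal into its regular and chaotic parts,
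\begin{equation}
    x^{\mathrm{reg}}(t)=\E[x(t)\mid \mathcal A_x\cap\Pi],\qquad x^{\mathrm{ch}}(t)=x(t)-x^{\mathrm{reg}}(t).
\end{equation}
This splitting depends only on the law of \(x\). Periodic and quasi-periodic signals have \(x^{\mathrm{ch}}=0\). At the other extreme, a nonconstant signal has \emph{completely positive entropy} if \(\mathcal A_x\cap\Pi\) is trivial. Its regular part is then its mean. Every nonconstant signal from a Bernoulli flow has this property.

\section{Main Results: An Informal Overview}

The hypotheses for this section are listed in Sec.~\ref{sec:technical}.

\subsection{What a Filter Erases}

Suppose that two smooth signals \(x\) and \(z\) have the same filtered law. They can then be run side by side so that
\begin{equation}
    z=x+d,\qquad K*d=0 .
\end{equation}
The difference \(d\) is a smooth signal of the product system, and it has no power at low frequencies.

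If \(d\) had positive entropy, it would distinguish some orbits that approach each other exponentially fast. Such pairs of orbits produce a correlation function that decays exponentially in one direction of time. The Fourier transform of this function cannot vanish on an interval. Hence \(d\) has zero entropy, and
\begin{equation}
    z^{\mathrm{ch}}=x^{\mathrm{ch}} .
\end{equation}

\subsection{Reconstruction of the Original Dynamics}

Now let \(x\) and \(z\) solve autonomous library models \(F\) and \(\tilde F\), and let \(x\) have completely positive entropy. Then \(d\) is independent of \(x\). In the identity
\begin{equation}
    \tilde F(x+d)=F(x)+\dot d
\end{equation}
we may therefore freeze \(d\) and let \(x\) range over its attractor. If the library is translation invariant and has full rank on the attractor, this forces \(\tilde F=F\). No entropy or mixing assumption is made on the competing model.

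\section{Illustrative Example}

We give a family of forced systems that share one normal form. Let \(G\) be a polynomial vector field, \(0<\varepsilon<1/2\) and \(0\le a\le1\). Consider
\begin{equation}\label{example}
    \dot x=\varepsilon\, b\,G(x/b)-\varepsilon a\,\frac{\sin\theta}{b}\,x,\qquad b=1+\varepsilon a\cos\theta,\qquad\dot\theta=1 .
\end{equation}
This equation is in the standard form of averaging theory used in \cite{kiran}. For every \(a\), the near-identity transformation \(x=bu\) takes it exactly to \(\dot u=\varepsilon G(u)\).

Fix a bounded stationary solution \(u\) and an independent uniform phase \(\theta(0)\), and write \(x_a=bu\). Let \(K\) be integrable with unit mass, and let \(\hat K\) vanish outside \([-1/2,1/2]\). The forcing frequency then lies in the stop band.

First let \(G(u)=(-u_2,u_1)\). The signal \(x_a-x_0\) contains only the frequencies \(\pm1\pm\varepsilon\), so \(K*x_a=K*x_0\). No method can find \(a\) from filtered data.

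Next let \(G\) be the classical Lorenz field, and let \(u\) follow its physical measure. Then
\begin{equation}\label{variance}
    \E\|x_a^{\mathrm{ch}}(0)\|_2^2=\Big(1+\frac{\varepsilon^2a^2}{2}\Big)\,\E\|u(0)-\E u(0)\|_2^2 .
\end{equation}
By Theorem 2, the filtered law determines the left-hand side. Hence it determines \(a\), although \(a\) does not appear in the normal form.

This is compatible with the conclusion of \cite{kiran}. There are constants \(C,\tau>0\), independent of \(a\) and \(\varepsilon\), such that
\begin{equation}\label{small}
    \sup_t\|(K*x_a)(t)-(K*x_0)(t)\|_2\le C\varepsilon\, e^{-\tau/(2\varepsilon)} .
\end{equation}
In this example, the information about the fast terms survives the filter, but it lies beyond all orders of averaging. Both formulas are proved in Appendix A.

\section{Formal Statements}

\subsection{Technical Assumptions\label{sec:technical}}

\textbf{[A1]} In Eq.~(\ref{signal}), \(S^t\) is the flow of a \(C^2\) vector field on a compact manifold without boundary, \(\mu\) is an ergodic invariant probability measure, and \(h\) is H\"older continuous. We then call \(x\) a \emph{smooth signal}.

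\textbf{[A2]} The kernel \(K\) is real and integrable, and \(\int K=1\).

\textbf{[A3]} The functions \(\phi_j\) are \(C^2\) and linearly independent. Their span contains the constants and is invariant under translations of \(\R^N\). The polynomials of degree at most \(q\) are an example.

By a \emph{stationary solution} of a \(C^2\) equation we mean a solution whose initial point is drawn from a compactly supported ergodic invariant measure. It is a smooth signal, since we can cut off the field outside a large ball and place the ball in a torus.

\textbf{[A4]} The stationary solution \(x\) of Eq.~(\ref{model}) satisfies a rank condition: the matrix
\begin{equation}
    \Gamma=\E\big[\Phi(x(0))\,\Phi(x(0))^T\mid\Pi\big]
\end{equation}
is almost surely invertible, where \(\Pi\) is the Pinsker algebra of \((\theta,x)\).

For an autonomous model and a solution of completely positive entropy, \(\Gamma\) is the usual Gram matrix. In that case [A4] says that no nonzero function in the span of the library vanishes on the support of \(\mu\). This is necessary even for raw, noise-free data, because such a function could be added to any component of \(F\).

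\textbf{[A5]} The model is autonomous. Its coefficients \(c=(c_j)\) lie in a known compact set \(\mathcal C\), and \(x\) stays in a known compact set \(B\subset\R^N\). We know \(K\) and observe
\begin{equation}
    y^{\mathrm{obs}}(t)=(K*x)(t)+\eta(t),\qquad 0\le t\le 2L .
\end{equation}
Here \(\eta\) is a centered, stationary, ergodic Gaussian process with continuous paths, independent of \(x\). Its covariance is unknown and need not be small. Noise of this kind added before the filter is covered as well.

\subsection{The Spectrum of a Signal with Positive Entropy}

The spectral measure \(\sigma\) of a scalar signal is defined by \(\E[x(t)x(0)]=\int e^{it\xi}d\sigma(\xi)\).

\begin{theorem}
Let \(x\) be a scalar signal that satisfies \textup{[A1]} and has positive entropy. Let \(w\) be the density of the absolutely continuous part of its spectral measure. Then \(\log w\) is integrable on every bounded interval. In particular, \(w>0\) almost everywhere.
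\end{theorem}

\subsection{What a Filter Erases}

Let \(x\) and \(z\) be smooth signals in \(\R^N\). The underlying manifolds may have different dimensions. A \emph{matching} is an ergodic invariant measure of the product flow that has the two given measures as marginals, and under which \(K*x=K*z\) almost surely.

\begin{theorem}
Let \(x\) and \(z\) satisfy \textup{[A1]}, and let \(K\) satisfy \textup{[A2]}.
\begin{enumerate}
    \item The signals \(K*x\) and \(K*z\) have the same law if and only if a matching exists. In every matching, \(d=z-x\) has zero mean and zero entropy, and \(z^{\mathrm{ch}}(t)=x^{\mathrm{ch}}(t)\) almost surely for each \(t\).
    \item Each \(x^{\mathrm{ch}}(t)\) is almost surely a measurable function of the path \(y=K*x\), and \(y\) has the same entropy as \(x\).
    \item If \(x\) has completely positive entropy, then \(x\) is almost surely a measurable function of \(y\), and \(d\) is independent of \(x\) in every matching. If \(z\) also has completely positive entropy, then \(d=0\).
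\end{enumerate}
\end{theorem}

The following consequences involve no library.

\begin{corollary}
Let \(K\) satisfy \textup{[A2]}.
\begin{enumerate}
    \item Let two \(C^2\) vector fields on \(\R^N\) have stationary solutions of completely positive entropy with the same filtered law. Then the two invariant measures coincide, and the two fields agree on their support.
    \item Let \(x\) be a smooth signal of positive entropy, and let \(\hat K\) vanish on a set of positive Lebesgue measure. Then no smooth signal, on a manifold of any dimension, has the law of \(K*x\).
\end{enumerate}
\end{corollary}

Thus the filtered data in item (2) have no exact smooth effective model, even with finitely many hidden variables. Since \(K*x\) is a continuous observable of the original flow, this case also shows that H\"older continuity cannot be replaced by continuity in Theorem 1.

\subsection{Reconstruction of the Original Dynamics}

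\begin{theorem}
Assume \textup{[A2]} and \textup{[A3]}. Let \(x\) be a stationary solution of a library model \((F,\omega)\), satisfying \textup{[A4]}. Let \(z\) be any stationary solution of any model \((\tilde F,\tilde\omega)\) in the same library, and suppose that \(K*x\) and \(K*z\) have the same law. Then there are phases \(\theta_0,\tilde\theta_0\) and a bounded \(C^1\) function \(d\) with \(K*d=0\) such that
\begin{equation}\label{frame}
    \tilde F\big(\tilde\theta_0+\tilde\omega t,\,u+d(t)\big)=F(\theta_0+\omega t,\,u)+\dot d(t)
    \qquad\text{for all } t\in\R,\ u\in\R^N .
\end{equation}
If both models are autonomous, then \(\tilde F=F\).
\end{theorem}

The ambiguity in the forced case is unavoidable. Whenever Eq.~(\ref{frame}) holds with \(K*d=0\), the map \(x\mapsto x+d\) takes bounded solutions to bounded solutions with the same filtered version.

We now define an estimator. It compares the data with simulated trajectories through summary statistics, as in \cite{wood}, and uses the familiar insensitivity of higher cumulants to Gaussian noise \cite{mendel}. Let \(\kappa_1,\kappa_2,\ldots\) enumerate the joint cumulants of
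\begin{equation}
    \big(y_{i_1}(t_1),\ldots,y_{i_k}(t_k)\big),\qquad k\neq2,
\end{equation}
over all components \(i_l\) and all rational lags \(t_l\ge0\), with repetitions allowed. Each cumulant is a polynomial in joint moments. For a single path \(y\), let \(\kappa_n^L[y]\) be this polynomial with every moment replaced by its time average over shifts in \([0,L]\).

Let \(\mathcal S\) be the set of \((\tilde c,p)\in\mathcal C\times B\) such that the solution \(z_{\tilde c,p}\) with coefficients \(\tilde c\) and initial point \(p\) stays in \(B\) for all \(t\in\R\). On \(\mathcal S\), define
\begin{equation}
    \mathcal D_L(\tilde c,p)=\sum_n 2^{-n}\min\Big\{1,\ \big|\kappa_n^L[y^{\mathrm{obs}}]-\kappa_n^L[K*z_{\tilde c,p}]\big|\Big\},
\end{equation}
where the sum runs over the cumulants whose lags are at most \(L\).

\begin{theorem}
Assume \textup{[A2]} and \textup{[A3]}. Let \(x\) be a stationary solution of an autonomous library model \(F\) with coefficients \(c\), satisfying \textup{[A4]}. The following hold almost surely.
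\begin{enumerate}
    \item If \(z:\R\to\R^N\) is any bounded solution of any autonomous library model \(\tilde F\), and \((K*z)(t)-(K*x)(t)\to0\) as \(t\to+\infty\), then \(\tilde F=F\). If \(\hat K\) has compact support, the same conclusion follows from \(K*z=K*x\) on an interval of positive length.
    \item Under \textup{[A5]}, the function \(\mathcal D_L\) has minimizers \((\hat c_L,\hat p_L)\), and for every choice of them \(\hat c_L\to c\) as \(L\to\infty\).
\end{enumerate}
\end{theorem}

In three dimensions the rank condition can be dropped.

\begin{corollary}
Let \(x\) be a stationary solution of completely positive entropy of an autonomous polynomial equation in \(\R^3\). Then \textup{[A4]} holds for the polynomial library of every degree. Hence Theorems 3 and 4 apply whenever this degree is at least that of the equation. An example is the Lorenz system with parameters \((10,28,8/3)\) and its physical measure.
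\end{corollary}

In Theorems 3 and 4 it is enough to know \(\hat K\) near zero. A second filter with a narrower band turns \(K\) into a known kernel satisfying [A2].

\section{Conclusion}

For stationary signals from smooth finite-dimensional systems, a linear filter of unit mass can erase only motion of zero entropy. When the dynamics are regular, this can include all the fast terms, and the normal form may be all that remains. When an autonomous system has completely positive entropy and the library satisfies [A3] and [A4], the original equations remain identifiable at every cutoff.

These results concern identifiability and consistency. We prove no convergence rate, and our estimator requires a nonconvex minimization. Equation (\ref{small}) shows that recovery can be exponentially ill-conditioned when the time scales are well separated. Quantitative stability, and recovery when the filter is entirely unknown, are not settled here.

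\appendix

\section{Justification of the Illustrative Example}

\subsection{Proof of Corollary 2}

For the Lorenz attractor, rank statements of this kind appear in \cite{tran,shumaylov}. We give an argument that uses only entropy.

Since \(\Pi\) is trivial, we must show that no nonzero polynomial vanishes on \(\operatorname{supp}\mu\). Suppose that \(P\) is such a polynomial, of least degree.

The entropy \(H\) is positive. By Ruelle's inequality \cite{ruelle} in both directions of time, there are Lyapunov exponents \(\chi^-<0<\chi^+\). The flow direction has exponent zero. Thus \(\R^3=E^s(p)\oplus\R F(p)\oplus E^u(p)\) at almost every \(p\), where \(E^s(p)\) and \(E^u(p)\) are tangent to the local stable and unstable curves.

By the dimension formula of \cite{ly2}, the conditional measures of \(\mu\) on these curves have pointwise dimensions \(H/|\chi^\mp|>0\). In particular, they have no atoms. Almost every \(p\) is therefore a limit of other points of \(\operatorname{supp}\mu\) along each curve. The orbit of \(p\) also lies in \(\operatorname{supp}\mu\). Hence \(\nabla P(p)\) annihilates all three lines, and \(\nabla P=0\) on \(\operatorname{supp}\mu\). By minimality of the degree, \(\nabla P\equiv0\). So \(P\) is constant and therefore zero, a contradiction.

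The classical Lorenz flow has a compactly supported physical measure \cite{tucker}, for which it is mixing and Bernoulli \cite{lmp,ratner}. Its stationary solution therefore has completely positive entropy. \(\square\)

\subsection{Proof of Eqs.~(\ref{variance}) and (\ref{small})}

The Lorenz flow is mixing, so \((\theta,u)\) is ergodic and \(x_a\) is a smooth signal. The phase \(\theta\) is \(\Pi\)-measurable. By Lemma \ref{pinsker} below, \(\E[u\mid\Pi]=\E u\) and \(x_a^{\mathrm{reg}}=\E[x_a\mid\Pi]=b\,\E u\). Thus \(x_a^{\mathrm{ch}}=b\,(u-\E u)\), and Eq.~(\ref{variance}) follows from \(\E b^2=1+\varepsilon^2a^2/2\).

The field \(G\) is polynomial and the attractor is compact. Hence \(u\) extends holomorphically to a strip \(|\operatorname{Im}t|\le\tau/\varepsilon\), with a bound independent of \(\varepsilon\). The kernel is an entire function of exponential type at most \(1/2\). It tends to zero at infinity in every horizontal strip, and the Plancherel--P\'olya inequality \cite{boas} gives \(\int|K(s+ir)|\,ds\le e^{|r|/2}\|K\|_{L^1}\). Moving the contour to \(\operatorname{Im}s=\pm\tau/\varepsilon\), we obtain
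\begin{equation}
    \Big\|\int K(t-s)\,u(s)\,e^{\pm is}\,ds\Big\|_2\le C\,e^{\tau/(2\varepsilon)}e^{-\tau/\varepsilon}.
\end{equation}
Since \(x_a-x_0=\varepsilon a\,u\cos\theta\), this proves Eq.~(\ref{small}). \(\square\)

\section{Proof of Theorem 1}

We use the following result of Ledrappier and Young (Sec.~3.1 and Theorem B of \cite{ly1}, applied to \(T^{-1}\)). It allows zero Lyapunov exponents.

\medskip
\noindent\emph{Let \(T\) be a \(C^2\) diffeomorphism of a compact manifold, and let \(\mu\) be an ergodic invariant measure of positive entropy. There is a measurable partition, with associated \(\sigma\)-algebra \(\mathcal F\), such that \(\bigcap_{n\in\mathbb Z}T^n\mathcal F=\Pi\), and such that any two points \(p,q\) of almost every atom satisfy}
\begin{equation}\label{stable}
    \limsup_{n\to\infty}\frac1n\log\operatorname{dist}(T^np,T^nq)<0 .
\end{equation}

The time-\(a\) map of an ergodic flow is ergodic for all but countably many \(a\). We fix such an \(a>0\) and apply the result to \(T=S^a\).

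\subsection{A correlation function with one-sided exponential decay}

Suppose that every \(x(t)\) were \(\mathcal F\)-measurable. Since \(x(t)\circ T^n=x(t+na)\), every \(x(t)\) would be measurable for each \(T^n\mathcal F\), and hence for \(\Pi\). This contradicts positive entropy. So we can fix \(s\) such that \(x(s)\) is not \(\mathcal F\)-measurable.

Let \(\mu_p\) be the conditional measures on the atoms, and let \(m=\int\mu_p\otimes\mu_p\,d\mu(p)\). Both marginals of \(m\) equal \(\mu\). Put \(\Delta_t(p,q)=h(S^tp)-h(S^tq)\). Then
\begin{equation}
    \int\Delta_s^2\,dm=2\,\E\big[\operatorname{Var}(x(s)\mid\mathcal F)\big]>0 .
\end{equation}
By Eq.~(\ref{stable}), the increasing closed sets
\begin{equation}
    A_k=\big\{(p,q):\operatorname{dist}(T^np,T^nq)\le ke^{-n/k}\text{ for all }n\ge0\big\}
\end{equation}
cover a set of full \(m\)-measure. Choose \(k\) with \(\int_{A_k}\Delta_s^2\,dm>0\), and define
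\begin{equation}
    r(t)=\int_{A_k}\Delta_t\,\Delta_s\,dm .
\end{equation}
This function is bounded and continuous, and \(r(s)>0\). Let \(\alpha\) be the H\"older exponent of \(h\). The maps \(S^t\), \(0\le t\le a\), are uniformly Lipschitz. Therefore
\begin{equation}\label{decay}
    |r(t)|\le Ce^{-\beta t}\quad\text{for } t\ge0,\qquad\text{where }\beta=\frac{\alpha}{ka}.
\end{equation}

The linear functional \(f\mapsto\int_{A_k}(f(p)-f(q))\,\Delta_s\,dm\) is bounded on \(L^2(\mu)\). It thus equals \(\langle f,g\rangle\) for some \(g\in L^2(\mu)\). By the spectral theorem for the unitary group \(f\mapsto f\circ S^t\),
\begin{equation}
    r(t)=\langle h\circ S^t,g\rangle=\int e^{it\xi}\,d\rho(\xi)
\end{equation}
for a finite complex measure \(\rho\). It satisfies \(|\rho(I)|^2\le\sigma(I)\,\sigma_g(I)\) for every interval \(I\), where \(\sigma_g\) is the spectral measure of \(g\). Let \(v\) and \(w_g\) be the densities of the absolutely continuous parts of \(\rho\) and \(\sigma_g\). Shrinking \(I\) to a point gives
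\begin{equation}\label{cs}
    |v|^2\le w\,w_g\qquad\text{almost everywhere.}
\end{equation}

\subsection{Integrability of the logarithm}

For \(\zeta\) in the strip \(0<\operatorname{Im}\zeta<\beta/2\), put \(R=R_++R_-\), where
\begin{equation}
    R_+(\zeta)=\int_0^\infty r(t)e^{-i\zeta t}dt,\qquad
    R_-(\zeta)=\int_{-\infty}^0 r(t)e^{-i\zeta t}dt=\int\frac{d\rho(\xi)}{i(\xi-\zeta)} .
\end{equation}
On the line \(\operatorname{Im}\zeta=\delta\), the function \(R\) is the Fourier transform of the nonzero integrable function \(r(t)e^{\delta t}\). Hence \(R\not\equiv0\).

Recall that a function has \emph{bounded type} if it is a quotient of two bounded holomorphic functions. Such functions form a vector space. By Eq.~(\ref{decay}), \(R_+\) is bounded and holomorphic on the whole half-plane \(\operatorname{Im}\zeta<\beta/2\). Writing \(\rho\) as a linear combination of four positive measures expresses \(R_-\) as a linear combination of holomorphic functions \(Q\) with \(\operatorname{Re}Q\ge0\). Each \(Q\) is the quotient of the bounded functions \(Q/(1+Q)\) and \(1/(1+Q)\). Thus \(R\) has bounded type in the strip.

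A nonzero function of bounded type has nontangential boundary values almost everywhere, and the logarithm of their modulus is integrable for harmonic measure \cite{garnett}. In the strip, this gives integrability on bounded intervals of the real axis.

To find these boundary values, note that \(R_-(\xi+i\delta)+R_+(\xi-i\delta)=\int r(t)e^{-\delta|t|}e^{-i\xi t}dt\). Hence
\begin{equation}
    R(\xi+i\delta)=\int\frac{2\delta\,d\rho(\xi')}{(\xi'-\xi)^2+\delta^2}+R_+(\xi+i\delta)-R_+(\xi-i\delta).
\end{equation}
As \(\delta\downarrow0\), the last two terms cancel. By Fatou's theorem, the Poisson integral tends to \(2\pi v(\xi)\) for almost every \(\xi\). So \(\log|v|\) is locally integrable. Finally, Eq.~(\ref{cs}) gives
\begin{equation}
    2\log|v|-w_g\le\log w\le w\qquad\text{almost everywhere,}
\end{equation}
and both bounds are locally integrable. \(\square\)

\section{Proof of Theorem 2}

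We need a classical property of the Pinsker algebra \cite{rokhlin,glasner}, and we include its short proof.

\begin{lemma}\label{pinsker}
Let \(\mathcal A\) be an invariant \(\sigma\)-algebra of a measure-preserving flow on a standard probability space, with Pinsker algebra \(\Pi\). Then \(\E[f\mid\Pi]=\E[f\mid\mathcal A\cap\Pi]\) for every bounded \(\mathcal A\)-measurable \(f\).
\end{lemma}

\emph{Proof.} Let \(T\) be the time-one map, let \(P\) be a finite \(\mathcal A\)-measurable partition, and put \(P_n=\bigvee_{j\ge1}T^{-jn}P\). By Pinsker's formula, conditioning on a factor of zero entropy does not change the entropy of a process. Applied to \(T^n\), this gives
\begin{equation}
    H(P\mid\Pi)\ge H(P\mid P_n\vee\Pi)=H(P\mid P_n)\ge H\Big(P\,\Big|\bigvee_{j\ge n}T^{-j}P\Big).
\end{equation}
As \(n\to\infty\), the last term tends to the entropy of \(P\) conditioned on its tail \(\sigma\)-algebra. By the Rokhlin--Sinai theorem, this tail lies in \(\mathcal A\cap\Pi\). Hence \(H(P\mid\Pi)\ge H(P\mid\mathcal A\cap\Pi)\). The opposite inequality always holds. By strict concavity of entropy, the atoms of \(P\) have the same conditional probabilities given \(\Pi\) and given \(\mathcal A\cap\Pi\). Approximating \(f\) by simple functions completes the proof. \(\square\)

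\subsection{Proof of Theorem 2, item (1)}

A matching clearly gives equal filtered laws. Conversely, suppose that \(K*x\) and \(K*z\) have a common law \(\nu\) on \(C(\R,\R^N)\). Disintegrate the two invariant measures \(\mu\) and \(\tilde\mu\) over the filtered path, and set
\begin{equation}\label{joining}
    \lambda_0=\int\mu_y\otimes\tilde\mu_y\,d\nu(y).
\end{equation}
Filtering commutes with time shifts, so \(\lambda_0\) is invariant under the product flow. It is carried by the closed invariant set on which \(K*x=K*z\). Since \(\mu\) and \(\tilde\mu\) are ergodic, they are the marginals of almost every ergodic component of \(\lambda_0\). Thus almost every component is a matching.

Let \(\lambda\) be any matching, with Pinsker algebra \(\Pi_\lambda\). We have \(K*d=0\), so \(\E d=0\) by [A2]. Each component \(d_i\) is a scalar smooth signal on the product manifold. Its spectral measure \(\sigma_i\) satisfies
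\begin{equation}
    \int|\hat K|^2\,d\sigma_i=\E\,|(K*d_i)(0)|^2=0 .
\end{equation}
Since \(\hat K\) is continuous and \(\hat K(0)=1\), the measure \(\sigma_i\) vanishes on an interval. By Theorem 1, \(d_i\) has zero entropy. Hence \(d\) is \(\Pi_\lambda\)-measurable, and
\begin{equation}
    z(t)-\E[z(t)\mid\Pi_\lambda]=x(t)-\E[x(t)\mid\Pi_\lambda].
\end{equation}
By Lemma \ref{pinsker}, applied to \(\mathcal A_z\) and to \(\mathcal A_x\), the two sides are \(z^{\mathrm{ch}}(t)\) and \(x^{\mathrm{ch}}(t)\). \(\square\)

\subsection{Proof of Theorem 2, items (2) and (3)}

Take for \(z\) a second copy of \(x\) in Eq.~(\ref{joining}), and let \(f\) be a Borel version of \(x^{\mathrm{ch}}(t)\). By item (1), \(f(p)=f(q)\) almost surely for almost every ergodic component of \(\lambda_0\), and therefore for \(\lambda_0\). This says that the conditional variance of \(f\) given \(y\) is zero. So \(f\) is a function of \(y\).

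It follows that \(\mathcal A_y\subset\mathcal A_x\subset\mathcal A_y\vee\Pi\). The entropy of a join is at most the sum of the entropies, so \(x\) and \(y\) have equal entropy. This proves item (2).

If \(x\) has completely positive entropy, then \(x=x^{\mathrm{ch}}+\E x\) is a function of \(y\). In a matching, Lemma \ref{pinsker} shows that \(\mathcal A_x\) is independent of \(\Pi_\lambda\), and hence of \(d\). Since \(\E d=0\),
\begin{equation}
    \E\|z(0)\|_2^2=\E\|x(0)\|_2^2+\E\|d(0)\|_2^2 .
\end{equation}
If \(z\) also has completely positive entropy, the same identity holds with \(x\) and \(z\) exchanged. Adding the two gives \(d=0\). \(\square\)

\subsection{Proof of Corollary 1}

In item (1), Theorem 2 shows that the two solutions have the same law. Hence so do \((x(0),\dot x(0))\) and \((z(0),\dot z(0))\). The two fields therefore agree almost everywhere, and by continuity on the support.

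In item (2), the spectral measure of \(y_i=K*x_i\) is \(|\hat K|^2\) times that of \(x_i\). Its density vanishes on a set of positive measure. If \(y\) had the law of a smooth signal, each \(y_i\) would have zero entropy by Theorem 1. Then \(y\) would have zero entropy, contrary to item (2) of Theorem 2. \(\square\)

\section{Proof of Theorem 3}

Take a matching \(\lambda\) of the systems \((\theta,x)\) and \((\tilde\theta,z)\). By Theorem 2, \(d=z-x\) is \(\Pi_\lambda\)-measurable, and hence so is \(\dot d\). The phases \(\theta\) and \(\tilde\theta\) are \(\Pi_\lambda\)-measurable because rotations have zero entropy. Consider the random vector field
\begin{equation}
    D(u)=\tilde F\big(\tilde\theta(0),u+d(0)\big)-F(\theta(0),u)-\dot d(0).
\end{equation}
By [A3], its components have the form \(D_i(u)=\gamma_i^T\Phi(u)\). The vector \(\gamma_i\) is a linear function of the values of \(D_i\) at \(M\) suitably chosen fixed points. It is therefore bounded and \(\Pi_\lambda\)-measurable.

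The two differential equations give \(D(x(0))=\dot z(0)-\dot x(0)-\dot d(0)=0\). We apply Lemma \ref{pinsker} to the \(\sigma\)-algebra generated by \((\theta,x)\) and obtain
\begin{equation}
    0=\E\big[D_i(x(0))^2\mid\Pi_\lambda\big]
    =\gamma_i^T\,\E\big[\Phi(x(0))\Phi(x(0))^T\mid\Pi_\lambda\big]\,\gamma_i
    =\gamma_i^T\Gamma\gamma_i .
\end{equation}
By [A4], \(\Gamma\) is positive definite, so \(D\equiv0\) almost surely. By stationarity the same holds at all rational times, and by continuity at all times. Thus almost every sample of the matching satisfies Eq.~(\ref{frame}).

Now let both models be autonomous. Since \(\E d=0\) and \(\lambda\) is ergodic, we may choose a sample for which the time average of \(d\) is also zero. Equation (\ref{frame}) becomes
\begin{equation}\label{auto}
    \tilde F(u)=F(u-d(t))+\dot d(t).
\end{equation}
Let \(J\) be the Jacobian of \(F\), and let \(V\) be the linear space of vectors \(e\) for which \(J(u)e\) does not depend on \(u\). Differentiating Eq.~(\ref{auto}) in \(t\) gives \(J(u-d(t))\,\dot d(t)=\ddot d(t)\) for all \(u\). Hence \(\dot d(t)\in V\), and so \(d(t)-d(s)\in V\) for all \(s\) and \(t\). Averaging over \(s\) gives \(d(t)\in V\).

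Consequently \(F(u-d(t))=F(u)-J(0)d(t)\), and
\begin{equation}
    \tilde F(u)-F(u)=\dot d(t)-J(0)\,d(t).
\end{equation}
The left-hand side does not depend on \(t\). The right-hand side has time average zero, because \(d\) is bounded with average zero. Therefore \(\tilde F=F\). \(\square\)

\section{Proof of Theorem 4}

We first note that the autonomous conclusion of Theorem 3 also holds when \(z\) is drawn from a compactly supported invariant measure that is not ergodic. Indeed, the law of \(y=K*x\) is ergodic, and hence extremal among shift-invariant laws. If \(K*z\) has this law, then it does so under almost every ergodic component. Theorem 3 applies to any such component.

We also note that \((K*z)(t)\) is a continuous function of \(z(0)\) on any compact invariant set. This follows from dominated convergence.

\subsection{Proof of Theorem 4, item (1)}

By the ergodic theorem, almost surely all time-averaged moments of \(y\) with rational lags converge to their expectations. Fix such a path, and let \(z\) be as in the statement.

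The measures \(L^{-1}\int_0^L\delta_{z(t)}\,dt\) converge weakly, along a subsequence, to an invariant measure of \(\tilde F\) on the closure of the orbit. Since \(K*z-y\to0\), the filtered signal under this measure has the same moments as \(y\). Both are bounded with continuous paths, so they have the same law. Hence \(\tilde F=F\).

If \(\hat K\) has compact support, then \(K*z\) and \(y\) extend to entire functions by the Paley--Wiener theorem. Agreement on an interval then implies agreement everywhere. \(\square\)

\subsection{Proof of Theorem 4, item (2)}

\begin{lemma}\label{cumulants}
Two bounded real random variables \(U\) and \(U'\) whose cumulants agree at every order other than two have the same law.
\end{lemma}

\emph{Proof.} For some real \(\gamma\), we have \(\E e^{sU}=e^{\gamma s^2}\E e^{sU'}\) near \(s=0\). Both sides are entire, so the identity holds for all \(s\). For real \(s\), the logarithms of both expectations are \(\mathcal O(|s|)\). Hence \(\gamma=0\). \(\square\)

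\medskip
By the Arzel\`a--Ascoli theorem and uniqueness of solutions, \(\mathcal S\) is compact and carries the continuous flow \((\tilde c,p)\mapsto(\tilde c,z_{\tilde c,p}(t))\). The function \(\mathcal D_L\) is a uniformly convergent sum of continuous functions on \(\mathcal S\), so it has minimizers.

An ergodic Gaussian process is weakly mixing \cite{cfs}. Hence the independent pair \((x,\eta)\) is ergodic. Cumulants of independent summands add, and those of \(\eta\) vanish at all orders other than two. Thus, almost surely and for every \(n\),
\begin{equation}
    \lim_{L\to\infty}\kappa_n^L[y^{\mathrm{obs}}]=\kappa_n(y)=\lim_{L\to\infty}\kappa_n^L[y],
\end{equation}
where \(\kappa_n(y)\) denotes the cumulant of the law of \(y\). Fix such an outcome. Since \((c,x(0))\in\mathcal S\), we have
\begin{equation}
    \mathcal D_L(\hat c_L,\hat p_L)\le\mathcal D_L(c,x(0))\longrightarrow0 .
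\end{equation}
In particular, \(\kappa_n^L[K*z_{\hat c_L,\hat p_L}]\to\kappa_n(y)\) for every \(n\).

Let \(\tilde c\) be the limit of \(\hat c_L\) along a sequence \(L\to\infty\). Along a further subsequence, the empirical measures on \(\mathcal S\) of the orbits of \((\hat c_L,\hat p_L)\) over \([0,L]\) converge weakly. The limit is invariant and is carried by \(\{\tilde c\}\times B\). Let \(z\) be the solution with coefficients \(\tilde c\) drawn from this limit.

Each time-averaged moment is the integral of a fixed continuous function on \(\mathcal S\) against the empirical measure. Therefore \(\kappa_n(K*z)=\kappa_n(y)\) for every \(n\). Cumulants are multilinear, so Lemma \ref{cumulants} applies to every finite linear combination of components at nonnegative rational times. By stationarity and continuity of paths, \(K*z\) and \(y\) have the same law.

Theorem 3 now shows that the two vector fields coincide. By linear independence of the library, \(\tilde c=c\). Since \(\mathcal C\) is compact, \(\hat c_L\to c\). \(\square\)

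\begin{thebibliography}{99}

\bibitem{brunton} S. L. Brunton, J. L. Proctor, and J. N. Kutz, ``Discovering governing equations from data by sparse identification of nonlinear dynamical systems,'' Proc. Natl. Acad. Sci. USA \textbf{113}, 3932 (2016).

\bibitem{kiran} N. Kiran, ``Denoising-induced recovery of effective dynamics,'' arXiv:2611.19516 (2026).

\bibitem{nijholt} E. Nijholt, J. L. Ocampo-Espindola, D. Eroglu, I. Z. Kiss, and T. Pereira, ``Emergent hypernetworks in weakly coupled oscillators,'' Nat. Commun. \textbf{13}, 4849 (2022).

\bibitem{messenger} D. A. Messenger, J. W. Burby, and D. M. Bortz, ``Coarse-graining Hamiltonian systems using WSINDy,'' arXiv:2310.05879 (2023).

\bibitem{donmez} B. D\"onmez and B. Rink, ``Reconstructing resonant phase oscillator interactions from noisy time series,'' arXiv:2605.08993 (2026).

\bibitem{badii} R. Badii \emph{et al.}, ``Dimension increase in filtered chaotic signals,'' Phys. Rev. Lett. \textbf{60}, 979 (1988).

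\bibitem{mitschke} F. Mitschke, M. M\"oller, and W. Lange, ``Measuring filtered chaotic signals,'' Phys. Rev. A \textbf{37}, 4518 (1988).

\bibitem{broomhead} D. S. Broomhead, J. P. Huke, and M. R. Muldoon, ``Linear filters and non-linear systems,'' J. R. Stat. Soc. B \textbf{54}, 373 (1992).

\bibitem{tran} G. Tran and R. Ward, ``Exact recovery of chaotic systems from highly corrupted data,'' Multiscale Model. Simul. \textbf{15}, 1108 (2017).

\bibitem{shumaylov} Z. Shumaylov \emph{et al.}, ``When is a system discoverable from data? Discovery requires chaos,'' preprint (2025).

\bibitem{melbourne} I. Melbourne and G. A. Gottwald, ``Power spectra for deterministic chaotic dynamical systems,'' Nonlinearity \textbf{21}, 179 (2008).

\bibitem{gottwald} G. A. Gottwald and I. Melbourne, ``Broadband nature of power spectra for intermittent maps with summable and nonsummable decay of correlations,'' arXiv:1511.00172 (2015).

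\bibitem{bsw} A. Borichev, M. Sodin, and B. Weiss, ``Spectra of stationary processes on \(\mathbb Z\),'' arXiv:1701.03407 (2017).

\bibitem{ly1} F. Ledrappier and L.-S. Young, ``The metric entropy of diffeomorphisms. Part I,'' Ann. of Math. \textbf{122}, 509 (1985).

\bibitem{rokhlin} V. A. Rokhlin and Ya. G. Sinai, ``Construction and properties of invariant measurable partitions,'' Dokl. Akad. Nauk SSSR \textbf{141}, 1038 (1961).

\bibitem{glasner} E. Glasner, \emph{Ergodic Theory via Joinings} (American Mathematical Society, 2003).

\bibitem{wood} S. N. Wood, ``Statistical inference for noisy nonlinear ecological dynamic systems,'' Nature \textbf{466}, 1102 (2010).

\bibitem{mendel} J. M. Mendel, ``Tutorial on higher-order statistics (spectra) in signal processing and system theory,'' Proc. IEEE \textbf{79}, 278 (1991).

\bibitem{ruelle} D. Ruelle, ``An inequality for the entropy of differentiable maps,'' Bol. Soc. Brasil. Mat. \textbf{9}, 83 (1978).

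\bibitem{ly2} F. Ledrappier and L.-S. Young, ``The metric entropy of diffeomorphisms. Part II,'' Ann. of Math. \textbf{122}, 540 (1985).

\bibitem{tucker} W. Tucker, ``A rigorous ODE solver and Smale's 14th problem,'' Found. Comput. Math. \textbf{2}, 53 (2002).

\bibitem{lmp} S. Luzzatto, I. Melbourne, and F. Paccaut, ``The Lorenz attractor is mixing,'' Commun. Math. Phys. \textbf{260}, 393 (2005).

\bibitem{ratner} M. Ratner, ``Bernoulli flows over maps of the interval,'' Israel J. Math. \textbf{31}, 298 (1978).

\bibitem{boas} R. P. Boas, \emph{Entire Functions} (Academic Press, 1954).

\bibitem{garnett} J. B. Garnett, \emph{Bounded Analytic Functions} (Academic Press, 1981).

\bibitem{cfs} I. P. Cornfeld, S. V. Fomin, and Ya. G. Sinai, \emph{Ergodic Theory} (Springer, 1982).

\end{thebibliography}

\end{document}
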